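# Which Players Must Be Strongly Monotone in ADMM-type Methods for Generalized Nash Equilibrium Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the regularized alternating direction method of multipliers (ADMM) for generalized Nash equilibrium problems with shared linear constraints in Hilbert spaces. The convergence theorem of Börgens and Kanzow needs strong monotonicity in the variables of all players but the last. We ask which other sets of players can be exempted, and call these players weak. For monotone games that have a variational KKT point and a Lipschitz continuous pseudo-gradient which is strongly monotone in the remaining variables, we determine all undirected coupling patterns for which sufficiently large regularization guarantees weak convergence. In terms of who occurs in which objective and constraint, the Gauss–Seidel method has this guarantee exactly when no two weak players interact through their objectives and no shared constraint involves three of them. Their number and their places in the update order are irrelevant. For every other pattern, there is a single quadratic game in $\ell^2$ on which the method diverges geometrically, from suitable starting points, for all penalty and regularization parameters. Jacobi-type and linearized methods are classified as well. The main tool is a monotonicity inequality for nonlinear games whose players see different strategy profiles.

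## 1 Introduction

This paper deals with the generalized Nash equilibrium problem (GNEP) in which player $\nu\in\{1,\dots,N\}$ solves

$$\min_{x_\nu\in\mathcal X_\nu}\ \theta_\nu(x_\nu,x_{-\nu})+\varphi_\nu(x_\nu)\quad\text{s.t.}\quad \sum_{j=1}^N A_jx_j=b.\tag{1}$$

The strategies belong to real Hilbert spaces $\mathcal H_\nu$, and $A_\nu\in\mathcal L(\mathcal H_\nu,\mathcal K)$. The joint condition consists of $m$ shared constraints, each of which may be vector-valued. Thus $\mathcal K=\mathcal K^1\times\dots\times\mathcal K^m$ is a product of Hilbert spaces and $A_\nu=(A_\nu^1,\dots,A_\nu^m)$. We write

$$\mathcal H:=\prod_\nu\mathcal H_\nu,\quad \mathcal X:=\prod_\nu\mathcal X_\nu,\quad Ax:=\sum_\nu A_\nu x_\nu,\quad \varphi(x):=\sum_\nu\varphi_\nu(x_\nu),\quad a^2:=\sum_\nu\|A_\nu\|^2 .$$

The pseudo-gradient is $F=(F_1,\dots,F_N)$ with $F_\nu:=\nabla_{x_\nu}\theta_\nu$. For a set $S$ of players, $x_S$ and $F_S$ collect the corresponding blocks. See [4] for general background on GNEPs.

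Börgens and Kanzow [2] solve (1) by a Gauss–Seidel ADMM with proximal regularization. They prove convergence for large regularization parameters if the game is strongly monotone in $x_1,\dots,x_{N-1}$ and a partial Lipschitz condition holds. Thus one player may be *weak*, meaning that no strong monotonicity is required in that player's variable, and this player has to move last. If the shared constraints are inequalities, the slack variable already takes this place.

For separable optimization problems, the direct ADMM tolerates two blocks without strong convexity when the penalty parameter is suitably restricted [7], and it can diverge with three [3]. Special constraints help. The orthogonality condition in [3] and the pairwise consensus constraints in [8] are examples. Xu [9] proves convergence for convex programs with quadratic coupling when old and new iterates are mixed according to a symmetry condition.

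For games, the linearized Jacobi method of [1] relies on cocoercivity. Mere monotonicity suffices if the iteration is changed, for instance by reflected gradients and symmetric sweeps [6] or by a correction of the best response [5]. These results do not tell us how many weak players the uncorrected method can bear.

Our aim is to answer this question. We prescribe the weak players, the pairs of players that interact through their objectives, and the pairs that are coupled by each constraint. We then prove the following alternative for games with a Lipschitz continuous pseudo-gradient that is monotone, and strongly monotone in the variables of the other players.

- If two combinatorial conditions hold and a variational KKT point exists, the method converges weakly for every penalty parameter and all sufficiently large regularization parameters (Theorem 4.5).
- If one of the conditions fails, there is a quadratic game with the prescribed pattern for which no choice of the parameters gives global convergence (Theorem 4.7).

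The conditions permit arbitrarily many weak players at arbitrary places in the sweep. Under our assumptions, the alternative also covers the four modifications whose analysis is left open in [2, Section 7].

The main difficulty comes from the sweep itself. Weak players at different places respond to different profiles of the other players, so there is no single point at which monotonicity can be applied. The resulting error is of first order in the step, and the weak variables offer no strong monotonicity to absorb it. We show that monotonicity forces this error to be a telescoping term up to controllable remainders, even when $F$ is nonlinear and merely Lipschitz continuous.

Section 2 fixes the solution concept. Section 3 contains the assumptions and the monotonicity inequality. The method, its convergence and the counterexamples are treated in Section 4. Section 5 gives applications, and Section 6 lists some remaining questions.

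## 2 Preliminaries

Throughout, $\mathcal X_\nu$ is nonempty, closed and convex, $\varphi_\nu:\mathcal H_\nu\to\mathbb R$ is convex and lower semicontinuous, and $\theta_\nu$ is continuously differentiable and convex in $x_\nu$.

**Definition 2.1.** A pair $w^*=(x^*,\mu^*)\in\mathcal X\times\mathcal K$ is a *variational KKT point* of (1) if $Ax^*=b$ and

$$\varphi(x)-\varphi(x^*)+\langle F(x^*)+A^*\mu^*\mid x-x^*\rangle\ge0\qquad\forall x\in\mathcal X.\tag{2}$$

In this case $x^*$ is a variational equilibrium, and hence a generalized Nash equilibrium, see [2, Theorem 3.3]. We identify limits by the usual argument of Minty.

**Lemma 2.2.** *Let $F$ be monotone. Let $(x^k,\mu^k)\in\mathcal X\times\mathcal K$ be a bounded sequence with $Ax^k\to b$. Suppose that, for some $g^k\to0$,*

$$\varphi(x)-\varphi(x^k)+\langle F(x^k)+A^*\mu^k+g^k\mid x-x^k\rangle\ge0\qquad\forall x\in\mathcal X .$$

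*Then every weak accumulation point $(\bar x,\bar\mu)$ is a variational KKT point.*

*Proof.* We have $\bar x\in\mathcal X$ and $A\bar x=b$. By monotonicity, the inequality stays true when $F(x^k)$ is replaced by $F(x)$. Since $Ax^k$ converges strongly and $\varphi$ is weakly lower semicontinuous, passing to the limit gives

$$\varphi(x)-\varphi(\bar x)+\langle F(x)+A^*\bar\mu\mid x-\bar x\rangle\ge0\qquad\forall x\in\mathcal X.$$

Insert $\bar x+t(x-\bar x)$ for $x$, use the convexity of $\varphi$, divide by $t$ and let $t\downarrow0$. This yields (2). $\square$

## 3 Generalized Nash Equilibrium Problems with Weak Players

We describe the class of problems in Section 3.1. The inequality behind the convergence proof is derived in Section 3.2.

### 3.1 Assumptions

A *pattern* is a tuple $(W,G^0,G^1,\dots,G^m)$. Here $W$ is the set of *weak* players, and $G^0,\dots,G^m$ are simple undirected graphs on the set of all players. The players in $S:=\{1,\dots,N\}\setminus W$ are called *strong*. Either set may be empty.

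**Assumption 3.1.** There are constants $0<\rho\le L$ such that the following hold.

- **(S)** $\langle F(x)-F(y)\mid x-y\rangle\ge\rho\|x_S-y_S\|^2$ for all $x,y\in\mathcal H$.
- **(L)** $F$ is Lipschitz continuous on $\mathcal H$ with constant $L$.
- **(P)** If $i\ne j$ are not adjacent in $G^0$, then $F_i$ does not depend on $x_j$. If $i\neq j$ are not adjacent in $G^l$, $l\ge1$, then $(A_i^l)^*A_j^l=0$.

The basic choice for $G^l$ joins any two players that both occur in the $l$-th constraint. Condition (P) allows us to delete further edges when the corresponding ranges are orthogonal.

For $W=\{N\}$, the theorem in [2] imposes the monotonicity condition on $\partial\varphi+F$, and it needs Lipschitz continuity only in the variables of later players. In these two respects it is not contained in our result. Strong convexity of $\varphi_\nu$ can still be used in (S), by moving a quadratic term from $\varphi_\nu$ to $\theta_\nu$.

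### 3.2 A Monotonicity Inequality for Inconsistent Profiles

Suppose that no two weak players are adjacent in $G^0$. For $i\in W$ we may then write $F_i(x)=F_i(x_i,x_S)$.

Fix $x^*\in\mathcal H$. Let $x^{[i]}$ arise from $x$ by replacing $x_j$ with $x_j^*$ for all weak players $j>i$, and define

$$B_i(x):=F_S(x^{[i]})-F_S(x^{[i-1]}),\qquad i\in W.$$

By (L), the map $B_i$ is Lipschitz continuous with constant $2L$, and $\|B_i(x)\|\le L\|x_i-x_i^*\|$. We also put

$$\Lambda:=\log_2\frac{8NL}{\rho},\qquad K:=3\cdot10^4\,\frac{NL^2\Lambda^2}{\rho}.\tag{3}$$

No attempt is made to optimize numerical constants. In the next result, weak player $i$ sees the profile $x_S+e^i$ in place of $x_S$.

**Proposition 3.2.** *Let Assumption 3.1 hold, and let no two weak players be adjacent in $G^0$. Then, for all $x\in\mathcal H$ and all $e^i\in\mathcal H_S$, $i\in W$,*

$$\begin{aligned}&\sum_{i\in W}\langle F_i(x_i,x_S+e^i)-F_i(x^*)\mid x_i-x_i^*\rangle+\langle F_S(x)-F_S(x^*)\mid x_S-x_S^*\rangle+\sum_{i\in W}\langle B_i(x)\mid e^i\rangle\\&\qquad\ge\frac\rho8\|x_S-x_S^*\|^2-K\sum_{i\in W}\|e^i\|^2 .\end{aligned}\tag{4}$$

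The essential feature is that the first-order effect of $e^i$ is described by a Lipschitz continuous function of $x$. For affine $F$, such a function is obtained by taking the adjoint of the derivative of $F_i$ with respect to $x_S$. In general this derivative need not exist or be continuous. Monotonicity lets us use increments of $F_S$ instead.

*Proof.* After replacing $F$ by $F(x^*+\cdot)-F(x^*)$, we may assume $x^*=0$ and $F(0)=0$. Put

$$u:=x_S,\qquad\varepsilon^2:=\sum_{i\in W}\|e^i\|^2,\qquad\delta_n:=2^{-n},\qquad\tau_n:=1-\delta_n .$$

*Part 1: Moving one weak player.* Let $i\in W$, let $\tau>\tau'$, and let $p$ be any profile of the other weak players. Define

$$\psi_i(\tau,v):=\langle F_i(\tau x_i,v)\mid x_i\rangle,\qquad D_i(\tau,\tau';p):=\frac{F_S(\tau x_i,p,u)-F_S(\tau'x_i,p,u)}{\tau-\tau'} .$$

Apply the monotonicity of $F$ to the points $(\tau x_i,p,u+y)$ and $(\tau'x_i,p,u+y')$, where $y,y'\in\mathcal H_S$. Replacing $u+y$ and $u+y'$ by $u$ in the arguments of $F_S$ causes an error of at most $L(\|y\|+\|y'\|)^2$. Hence

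$$\psi_i(\tau,u+y)-\psi_i(\tau',u+y')+\langle D_i(\tau,\tau';p)\mid y-y'\rangle+\frac{2L}{\tau-\tau'}\big(\|y\|^2+\|y'\|^2\big)\ge0 .\tag{5}$$

Note that $\psi_i$ does not depend on $p$.

*Part 2: Moving all weak players.* Let $p_i^n$ consist of $x_j$ for weak $j<i$ and $\tau_nx_j$ for weak $j>i$. Put $D_i^n:=D_i(1,\tau_n;p_i^n)$. Then $D_i^0=B_i(x)$, and telescoping gives

$$\delta_n\sum_{i\in W}D_i^n=F_S(x)-F_S(\tau_nx_W,u).$$

Define

$$E_n:=\sum_{i\in W}\psi_i(1,u+e^i)+\langle F_S(x)\mid u\rangle+\sum_{i\in W}\langle D_i^n\mid e^i\rangle ,$$

so that $E_0$ is the left-hand side of (4). With $\omega_{i,n}^2:=\|e^i\|^2+\delta_n^2\|u\|^2$, inequality (5) for $y=e^i$ and $y'=-\delta_nu$ reads

$$\sigma_i^n:=\psi_i(1,u+e^i)-\psi_i(\tau_n,\tau_nu)+\langle D_i^n\mid e^i+\delta_nu\rangle+\frac{2L}{\delta_n}\omega_{i,n}^2\ge0 .$$

Summation yields

$$\sum_{i\in W}\sigma_i^n=E_n-\langle F(\tau_nx)\mid x\rangle-\langle F_S(\tau_nx_W,u)-F_S(\tau_nx)\mid u\rangle+\frac{2L}{\delta_n}\sum_{i\in W}\omega_{i,n}^2 .$$

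By (S), the two scalar products are at least $\tau_n\rho\|u\|^2$ and $\delta_n\rho\|u\|^2$, respectively. Therefore

$$0\le\sum_{i\in W}\sigma_i^n\le E_n-\rho\|u\|^2+\eta_n,\qquad\eta_n:=\frac{2L}{\delta_n}\big(\varepsilon^2+N\delta_n^2\|u\|^2\big).\tag{6}$$

This is a useful lower bound on $E_n$ for large $n$. It remains to transfer it to $E_0$.

*Part 3: Comparing two consecutive scales.* Fix $i$ and $n$, write $\omega:=\omega_{i,n}$, and set

$$D^-:=D_i(\tau_{n+1},\tau_n;p_i^n),\qquad g':=D_i(1,\tau_{n+1};p_i^n)-D^-,\qquad g'':=D_i^{n+1}-D^- .$$

Since $\tau_{n+1}$ is the midpoint of $[\tau_n,1]$, we have $D_i^n=D^-+g'/2$. Consequently $D_i^{n+1}-D_i^n=g''-g'/2$.

Let $g$ be whichever of $g',g''$ has the larger norm. Then $D^-+g=D_i(1,\tau_{n+1};p)$ for some $p$. Given $y\in\mathcal H_S$, apply (5) to the levels $(1,\tau_{n+1})$ with this $p$ and the shifts $(e^i,y)$. Apply it again to the levels $(\tau_{n+1},\tau_n)$ with $p_i^n$ and the shifts $(y,-\delta_nu)$. In the sum, $\psi_i(\tau_{n+1},u+y)$ cancels, and we obtain

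$$\sigma_i^n+\frac{2L}{\delta_n}\omega^2-\frac12\langle g'\mid e^i+\delta_nu\rangle+\langle g\mid e^i-y\rangle+\frac{8L}{\delta_n}\|y\|^2\ge0 .$$

The choice $y=\delta_ng/(16L)$ and Young's inequality give

$$\frac{\delta_n}{32L}\|g\|^2\le\sigma_i^n+\frac{2L}{\delta_n}\omega^2+2\omega\|g\|\le\sigma_i^n+\frac{66L}{\delta_n}\omega^2+\frac{\delta_n}{64L}\|g\|^2 .$$

Now use $\|D_i^{n+1}-D_i^n\|\le\frac32\|g\|$, sum over $i$, and apply (6). This shows

$$\sum_{i\in W}\|D_i^{n+1}-D_i^n\|^2\le\frac{144L}{\delta_n}(E_n+34\eta_n).$$

Write $t^+:=\max\{t,0\}$. By the Cauchy–Schwarz inequality and $12\sqrt{68}<100$,

$$E_{n+1}-E_n\le12\varepsilon\sqrt{2^nLE_n^+}+100\cdot2^nL\varepsilon^2+100\sqrt NL\varepsilon\|u\| .\tag{7}$$

*Part 4: Summation over the scales.* Let $J$ be the smallest integer with $2^J\ge4NL/\rho$. Then $2^J\le8NL/\rho$ and $J\le\Lambda$. Put $Y:=\max_{0\le n\le J}E_n$. From (6) we get

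$$Y\ge E_J\ge\frac\rho2\|u\|^2-2^{J+1}L\varepsilon^2 .$$

On the other hand, summing (7) gives

$$\begin{aligned}Y&\le E_0+30\varepsilon\sqrt{2^JLY^+}+100\cdot2^JL\varepsilon^2+100J\sqrt NL\varepsilon\|u\|\\&\le E_0+\tfrac12Y^++550\cdot2^JL\varepsilon^2+100J\sqrt NL\varepsilon\|u\| .\end{aligned}$$

Since $Y-\frac12Y^+=\min\{Y,Y/2\}\ge\frac\rho4\|u\|^2-2^{J+1}L\varepsilon^2$, it follows that

$$E_0\ge\frac\rho4\|u\|^2-552\cdot2^JL\varepsilon^2-100J\sqrt NL\varepsilon\|u\|\ge\frac\rho8\|u\|^2-\big(4416+2\cdot10^4\Lambda^2\big)\frac{NL^2}{\rho}\varepsilon^2 .$$

This proves (4). $\square$

## 4 ADMM Method with Several Weak Players

Section 4.1 states the method and the two conditions on the pattern. We prove that they are sufficient in Section 4.2 and necessary in Section 4.3.

### 4.1 Statement of Algorithm

To treat several variants at once, we fix *lags* $c_{\nu j},d_{\nu j}\in\{0,1\}$ with $c_{\nu j}=d_{\nu j}=1$ for $j>\nu$ and $d_{\nu\nu}=0$. In iteration $k$, player $\nu$ uses the profiles

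$$y_j^{\nu,k}:=x_j^{k+1-c_{\nu j}}\quad\text{in the objective},\qquad z_j^{\nu,k}:=x_j^{k+1-d_{\nu j}}\quad\text{in the penalty term}.$$

If $c_{\nu\nu}=0$, we put $\theta_\nu^k(x_\nu):=\theta_\nu(x_\nu,y_{-\nu}^{\nu,k})$. If $c_{\nu\nu}=1$, we use the linearization $\theta_\nu^k(x_\nu):=\langle F_\nu(y^{\nu,k})\mid x_\nu\rangle$.

**Algorithm 4.1.** *(Regularized ADMM with Fixed Lags)*

(S.0) Choose $w^0=(x^0,\mu^0)\in\mathcal X\times\mathcal K$ and $\beta,\gamma_1,\dots,\gamma_N>0$. Set $k:=0$.

(S.1) For $\nu=1,\dots,N$, let $x_\nu^{k+1}$ minimize over $\mathcal X_\nu$ the function

$$\varphi_\nu(x_\nu)+\theta_\nu^k(x_\nu)+\langle\mu^k\mid A_\nu x_\nu\rangle+\frac\beta2\Big\|A_\nu x_\nu+\sum_{j\ne\nu}A_jz_j^{\nu,k}-b\Big\|^2+\frac{\gamma_\nu}2\|x_\nu-x_\nu^k\|^2 .$$

(S.2) Put $\mu^{k+1}:=\mu^k+\beta(Ax^{k+1}-b)$, increase $k$ by one, and return to (S.1).

Each subproblem is strongly convex, so the iterates $w^k=(x^k,\mu^k)$ are well defined. We speak of *Gauss–Seidel lags* if the lag equals one exactly for $j>\nu$, and of *Jacobi lags* if it equals one exactly for $j\ne\nu$. Gauss–Seidel lags in both terms give Algorithm 4.1 of [2]. The four modifications in [2, Section 7] are also special cases, each with Gauss–Seidel or Jacobi lags $d$.

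**Definition 4.2.** The pattern is *admissible* for the lags $d$ if the following hold.

- **(C1)** No two weak players are adjacent in $G^0$.
- **(C2)** For each $l\ge1$, every cycle $\nu_1,\dots,\nu_n,\nu_{n+1}=\nu_1$ of $n\geq3$ weak players in $G^l$ satisfies

$$\sum_{t=1}^n\big(d_{\nu_t\nu_{t+1}}-d_{\nu_{t+1}\nu_t}\big)=0 .\tag{8}$$

For Jacobi lags, (C2) always holds. For Gauss–Seidel lags, it says that the player index rises as often as it falls along each such cycle. This is Young's notion of a consistent ordering [10], required here for each constraint separately and only among the weak players.

### 4.2 Convergence

We write $v^k:=x^{k+1}-x^k$. The optimality conditions of (S.1), combined with (S.2), state that for all $x\in\mathcal X$,

$$\varphi(x)-\varphi(x^{k+1})+\sum_\nu\Big\langle F_\nu(y^{\nu,k})+A_\nu^*\mu^{k+1}-\beta\sum_jd_{\nu j}A_\nu^*A_jv_j^k+\gamma_\nu v_\nu^k\ \Big|\ x_\nu-x_\nu^{k+1}\Big\rangle\ge0 .\tag{9}$$

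The first lemma handles the lags in the penalty term. Its splitting into a symmetric part and a multiple of the residual is the device of [9, Proposition 3.4]. We apply it to each constraint separately and allow a remainder in the strong variables.

**Lemma 4.3.** *Suppose that (P) and (C2) hold. Then there are linear operators $Q$, $Z$, $R$ with $Q=Q^*$, $\|Q\|,\|R\|\le Na^2$ and $\|Z\|\le Na$ such that, for all $\xi,v\in\mathcal H$,*

$$\sum_{\nu,j}d_{\nu j}\langle A_\nu\xi_\nu\mid A_jv_j\rangle=\langle\xi\mid Qv\rangle+\langle A\xi\mid Zv\rangle+\langle\xi_S\mid Rv\rangle .$$

*Proof.* Fix $l\ge1$. There are numbers $\lambda_j^l\in\{0,\dots,N-1\}$, equal to zero for $j\in S$, such that

$$d_{ij}-d_{ji}=\lambda_j^l-\lambda_i^l\qquad\text{for all weak players } i,j\text{ adjacent in }G^l .$$

Indeed, define them along a spanning forest of the subgraph induced by $W$, with minimum zero on each tree. Equation (8) gives the relation on the remaining edges. Now put

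$$q_{\nu j}^l:=\begin{cases}d_{\nu j}-\lambda_j^l,&\nu\in W,\\ d_{j\nu},&\nu\in S,\ j\in W,\\0,&\nu,j\in S,\end{cases}\qquad\quad r_{\nu j}^l:=d_{\nu j}-\lambda_j^l-q_{\nu j}^l .$$

Then $r_{\nu j}^l=0$ for $\nu\in W$, and $q_{\nu j}^l=q_{j\nu}^l$ whenever $(A_\nu^l)^*A_j^l\ne0$. The identity therefore holds, with $Q$ self-adjoint, for

$$(Qv)_\nu:=\sum_{l,j}q_{\nu j}^l(A_\nu^l)^*A_j^lv_j,\quad(Zv)^l:=\sum_j\lambda_j^lA_j^lv_j,\quad(Rv)_\nu:=\sum_{l,j}r_{\nu j}^l(A_\nu^l)^*A_j^lv_j\quad(\nu\in S).$$

All coefficients have modulus at most $N$. The norm bounds follow from

$$\sum_l\|A_\nu^l\xi_\nu\|\,\|A_j^lv_j\|\le\|A_\nu\xi_\nu\|\,\|A_jv_j\|,\qquad\sum_j\|A_jv_j\|\le a\|v\|.\qquad\square$$

We turn to the lags in the objectives. Let $(x^*,\mu^*)$ be a variational KKT point, and let $W':=\{i\in W\mid c_{ii}=1\}$. For $i\in W$, let $C_i:\mathcal H\to\mathcal H_S$ keep the blocks $j\in S$ with $c_{ij}=1$ and set the others to zero. Define

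$$h_i(x):=\langle B_i(x)\mid C_i(x-x^*)\rangle,\qquad f_i(x_i):=\theta_i(x_i,x_{-i}^*)-\theta_i(x^*)-\langle F_i(x^*)\mid x_i-x_i^*\rangle,$$

$$U(x):=\sum_{i\in W}h_i(x)+\sum_{i\in W'}f_i(x_i).$$

We have $f_i\ge0$ by convexity, and $|h_i(x)|\le L\|x_i-x_i^*\|\,\|x_S-x_S^*\|$. In particular, $U(x)\ge-\frac{NL}2\|x-x^*\|^2$.

**Lemma 4.4.** *Let Assumption 3.1 and (C1) hold. With $s:=\|x_S^{k+1}-x_S^*\|$ and $t:=\|v^k\|$, the quantity*

$$I_k:=\sum_\nu\langle F_\nu(y^{\nu,k})-F_\nu(x^*)\mid x_\nu^{k+1}-x_\nu^*\rangle$$

*satisfies*

$$I_k\ge U(x^{k+1})-U(x^k)+\frac\rho8s^2-6NL\,st-N(K+4L)\,t^2 .$$

*Proof.* Define $\tilde x$ by $\tilde x_i:=x_i^k$ for $i\in W'$ and $\tilde x_\nu:=x_\nu^{k+1}$ otherwise. Each block of $\tilde x$ and of $y^{\nu,k}$ is a block of $x^k$ or of $x^{k+1}$. Hence $\tilde x$ is within distance $t$ of $x^k$, $x^{k+1}$ and every $y^{\nu,k}$.

For $i\in W$, condition (C1) gives $F_i(y^{i,k})=F_i(\tilde x_i,\tilde x_S-C_iv^k)$. Proposition 3.2 at the point $\tilde x$, with $e^i=-C_iv^k$, therefore yields

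$$\begin{aligned}I_k\ge{}&\frac\rho8s^2-NKt^2+\sum_{i\in W}\langle B_i(\tilde x)\mid C_iv^k\rangle\\&+\sum_{\nu\in S}\langle F_\nu(y^{\nu,k})-F_\nu(\tilde x)\mid x_\nu^{k+1}-x_\nu^*\rangle+\sum_{i\in W'}\langle F_i(y^{i,k})-F_i(x^*)\mid v_i^k\rangle .\end{aligned}$$

In the first sum, write $v^k=(x^{k+1}-x^*)-(x^k-x^*)$. Since $B_i$ has Lipschitz constant $2L$ and $\|x_S^k-x_S^*\|\le s+t$,

$$\langle B_i(\tilde x)\mid C_iv^k\rangle\ge h_i(x^{k+1})-h_i(x^k)-2Lt(2s+t).$$

Each term of the second sum is at least $-Lst$.

In the third sum, $F_i(y^{i,k})-F_i(x^*)$ differs from $\nabla f_i(x_i^k)=F_i(x_i^k,x_S^*)-F_i(x^*)$ by at most $L(s+t)$. Since $\nabla f_i$ has Lipschitz constant $L$, the descent lemma gives

$$\langle F_i(y^{i,k})-F_i(x^*)\mid v_i^k\rangle\ge f_i(x_i^{k+1})-f_i(x_i^k)-Lt(s+2t).$$

Adding these estimates proves the claim. $\square$

We can now state the convergence theorem.

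**Theorem 4.5.** *Let Assumption 3.1 hold for a pattern that is admissible for the lags $d$, and let (1) have a variational KKT point. Let $\beta>0$ and the lags $c$ be arbitrary, and suppose that*

$$\gamma:=\min_\nu\gamma_\nu\ \ge\ 2\cdot10^5\,\Theta,\qquad\Theta:=\frac{N^2}\rho\big(L^2\Lambda^2+\beta^2a^4\big),\tag{10}$$

*with $\Lambda$ from (3). Then the iterates $w^k$ of Algorithm 4.1 converge weakly to a variational KKT point $(\bar x,\bar\mu)$, and*

$$\sum_{k=0}^\infty\big(\|x_S^k-\bar x_S\|^2+\|Ax^k-b\|^2+\|x^{k+1}-x^k\|^2\big)<\infty .$$

*In particular, the strategies of the strong players converge strongly.*

Two comments precede the proof. First, apart from $\Lambda$, the bound (10) depends on $L$, $\beta$ and $\rho$ in the same way as condition (17) of [2]. Additional weak players thus cost at most a squared logarithm in the condition number.

Second, the order $L^2/\rho$ cannot be lowered in this generality. Take $F(x)=(\rho x_1+\sigma x_2,\ \rho x_2-\sigma x_1)$ on $\mathbb R^2$, with $L^2=\rho^2+\sigma^2$, $\varphi=0$ and no constraints. The linearized Jacobi method with $\gamma_1=\gamma_2=\gamma$ has the eigenvalues $1-(\rho\pm\mathrm i\sigma)/\gamma$, so it converges only for $\gamma>L^2/(2\rho)$.

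*Proof of Theorem 4.5.* Let $w^*=(x^*,\mu^*)$ be any variational KKT point. Put $\Gamma:=\operatorname{diag}(\gamma_\nu I)$ and $M:=\Gamma-\beta Q$, and define

$$V(w):=\frac12\langle M(x-x^*)\mid x-x^*\rangle+\frac1{2\beta}\|\mu-\mu^*\|^2+U(x).$$

Since $\rho\le L$ and $\Lambda\ge1$, we have

$$NL\le\Theta,\qquad\beta N^2a^2\le\Theta,\qquad NK\le3\cdot10^4\,\Theta,\qquad\frac{N^2(6L+\beta a^2)^2}\rho\le37\,\Theta .\tag{11}$$

Thus $M$ is self-adjoint with $M\succeq(\gamma-\Theta)I$, and

$$V(w)\ge\frac\gamma4\|x-x^*\|^2+\frac1{2\beta}\|\mu-\mu^*\|^2 .\tag{12}$$

*Part 1: Descent.* Let $s,t$ be as in Lemma 4.4, and put $r:=Ax^{k+1}-b=A(x^{k+1}-x^*)$. Add (9) with $x=x^*$ to (2) with $x=x^{k+1}$. Using Lemma 4.3, we get

$$I_k+\langle\mu^{k+1}-\mu^*\mid r\rangle+\langle Mv^k\mid x^{k+1}-x^*\rangle\le\beta Na\|r\|\,t+\beta Na^2st .$$

We insert Lemma 4.4 and apply the polarization identity to the two scalar products, using $\beta r=\mu^{k+1}-\mu^k$. This gives

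$$\begin{aligned}&V(w^{k+1})-V(w^k)+\frac\rho8s^2+\frac\beta2\|r\|^2+\frac{\gamma-\Theta}2t^2\\&\qquad\le N(6L+\beta a^2)st+\beta Na\|r\|\,t+N(K+4L)t^2\\&\qquad\le\frac\rho{16}s^2+\frac\beta4\|r\|^2+\Big(\frac{4N^2(6L+\beta a^2)^2}\rho+\beta N^2a^2+NK+4NL\Big)t^2 .\end{aligned}$$

By (11), the last bracket is at most $30153\,\Theta$. Hence (10) implies

$$V(w^{k+1})+\frac\rho{16}\|x_S^{k+1}-x_S^*\|^2+\frac\beta4\|Ax^{k+1}-b\|^2+\frac\gamma4\|v^k\|^2\le V(w^k).\tag{13}$$

By (12) and (13), the sequence $(w^k)$ is bounded, $V(w^k)$ converges, and the three squared terms in (13) are summable. In particular, $x_S^k\to x_S^*$, so all variational KKT points have the same component $x_S^*$.

*Part 2: Accumulation points.* We have $v^k\to0$ and $\|F_\nu(y^{\nu,k})-F_\nu(x^{k+1})\|\le L\|v^k\|$. Therefore (9) has the form required in Lemma 2.2, and every weak accumulation point is a variational KKT point.

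*Part 3: Uniqueness of the weak limit.* We adapt Opial's argument. Let $\bar w$ and $\hat w$ be weak accumulation points, and let $\bar V$ and $\hat V$ be the functions $V$ built from them. Both $\bar V(w^k)$ and $\hat V(w^k)$ converge by Part 1.

In both functions the terms $h_i(x^k)$ tend to zero, because $x_S^k\to\bar x_S=\hat x_S$. Moreover, by (C1), the gradients of the two versions of $f_i$ differ by the constant vector $F_i(\hat x)-F_i(\bar x)$. Hence

$$\bar V(w^k)-\hat V(w^k)=\text{const}+\Phi(w^k)+o(1),$$

where $\Phi$ is the continuous linear functional

$$\Phi(w):=\langle M(\hat x-\bar x)\mid x\rangle+\frac1\beta\langle\hat\mu-\bar\mu\mid\mu\rangle+\sum_{i\in W'}\langle F_i(\hat x)-F_i(\bar x)\mid x_i\rangle .$$

So $\Phi(w^k)$ converges, which forces $\Phi(\hat w-\bar w)=0$. Each term $\langle F_i(\hat x_i,\bar x_S)-F_i(\bar x_i,\bar x_S)\mid\hat x_i-\bar x_i\rangle$ is nonnegative by convexity, and $M$ is positive definite. We conclude that $\hat w=\bar w$. $\square$

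### 4.3 Necessity of the Conditions

We now show that no amount of regularization can replace (C1) or (C2). For three blocks, a related effect was observed numerically in [9, Section 2].

A *test game* is a problem (1) with $\mathcal X=\mathcal H$, $\varphi=0$, $b=0$, quadratic forms $\theta_\nu$ and $\|A_\nu\|^2\le3$ that satisfies Assumption 3.1 with $\rho=L=1$. The origin is a variational KKT point of every test game, and Algorithm 4.1 is a linear iteration. We identify $\mathbb C$ with $\mathbb R^2$. The iterations below are complex linear.

**Lemma 4.6.** *Let the pattern be inadmissible for $d$, and let the lags $c$ and the parameters $\beta,\gamma_1,\dots,\gamma_N>0$ be given. Then there is a finite-dimensional test game with this pattern, and with $\mathcal H_\nu=\mathbb C$, whose iteration matrix has an eigenvalue $z$ with $|z|>1$.*

*Proof.* Every player not mentioned below has $\theta_\nu=\frac12|x_\nu|^2$, and every operator $A_\nu^l$ not mentioned is zero.

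*Part 1: (C1) fails.* Let $p<q$ be weak and adjacent in $G^0$. For $\epsilon\ge0$ and $\omega>0$, put $\kappa:=\sqrt{\gamma_p\gamma_q}\,(\epsilon+\mathrm i\omega)$ and

$$\theta_p:=\frac{\epsilon\gamma_p}2|x_p|^2+\operatorname{Re}(\kappa\bar x_px_q),\qquad\theta_q:=\frac{\epsilon\gamma_q}2|x_q|^2+\operatorname{Re}(\kappa\bar x_qx_p).$$

Then $F_p=\epsilon\gamma_px_p+\kappa x_q$ and $F_q=\epsilon\gamma_qx_q+\kappa x_p$, so that

$$\operatorname{Re}(\bar x_pF_p+\bar x_qF_q)=\epsilon\big|\sqrt{\gamma_p}\,x_p+\sqrt{\gamma_q}\,x_q\big|^2\ge0 .$$

This is a test game for all small $\epsilon$ and $\omega$. Since $c_{pq}=1$, a number $z\ne0$ is an eigenvalue if

$$(z-1+\epsilon z^{1-c_{pp}})(z-1+\epsilon z^{1-c_{qq}})=(\epsilon+\mathrm i\omega)^2z^{1-c_{qp}} .$$

If $c_{qp}=1$, take $\epsilon=0$ and $z=1+\mathrm i\omega$.

If $c_{qp}=0$, write $\omega=2\sin\alpha$ with small $\alpha>0$. Let $\chi(z,\epsilon)$ be the difference of the two sides, divided by $z$. Then $\chi(z,0)=z-2+z^{-1}+\omega^2$ vanishes at $z_0=e^{2\mathrm i\alpha}$. At $(z_0,0)$ we have

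$$z_0\,\partial_z\chi=2\mathrm i\sin2\alpha,\qquad\partial_\epsilon\chi=(z_0-1)(z_0^{-c_{pp}}+z_0^{-c_{qq}})-2\mathrm i\omega .$$

Both $z_0-1$ and $(z_0-1)z_0^{-1}$ have imaginary part $\sin2\alpha$. The implicit function theorem thus gives a root $z(\epsilon)$ with $z(0)=z_0$ and

$$\frac{d}{d\epsilon}\log|z(\epsilon)|\Big|_{\epsilon=0}=-\frac{\operatorname{Im}\partial_\epsilon\chi}{2\sin2\alpha}=\frac1{\cos\alpha}-1>0 .$$

Hence $|z(\epsilon)|>1$ for small $\epsilon>0$.

*Part 2: (C2) fails.* Let $\nu_1,\dots,\nu_n$ be a cycle of weak players in $G^l$ that violates (8), and put $\alpha:=\pi/(2n)$. Let $T$ be the Hermitian circulant $n\times n$ matrix whose nonzero entries are

$$T_{tt}=2\cos\alpha,\qquad T_{t,t+1}=-e^{\mathrm i\alpha},\qquad T_{t+1,t}=-e^{-\mathrm i\alpha}\qquad(\text{indices modulo }n).$$

Its eigenvalues are $2\cos\alpha-2\cos(\alpha+2\pi j/n)$ for $j=0,\dots,n-1$. The one with $j=0$ is zero and belongs to $\mathbf 1=(1,\dots,1)^T$. All others are positive.

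For $\epsilon\in(0,1]$, let $\mathcal K^l=\mathbb C^n$, let $A_{\nu_t}^l$ be the $t$-th column of $(T+\epsilon I)^{1/2}$, and let $\theta_{\nu_t}=0$. Only neighbours on the cycle have non-orthogonal ranges, so this is a test game with the given pattern.

We restrict attention to the players on the cycle and put

$$P:=\beta^{-1}\operatorname{diag}(\gamma_{\nu_t})-\big(d_{\nu_s\nu_t}T_{st}\big)_{s,t}.$$

By (9), the iteration is

$$\beta P(x^{k+1}-x^k)+A^*\mu^{k+1}=0,\qquad\mu^{k+1}=\mu^k+\beta Ax^{k+1}.$$

For $z\ne0,1$, it has the solution $w^k=z^kw^0$ with $\mu^0=\frac{\beta z}{z-1}Ax^0$ whenever

$$(T+\epsilon I+\zeta^2P)x^0=0,\qquad\zeta:=1-1/z .$$

The number $\vartheta:=\mathbf 1^TP\mathbf 1$ is not real, because $\operatorname{Im}\vartheta$ equals $\sin\alpha$ times the left-hand side of (8). The adjugate of $T$ is $C\,\mathbf 1\mathbf 1^T$ with $C>0$. Hence

$$\det(T+\epsilon I+\lambda P)=C(n\epsilon+\lambda\vartheta)+O(\epsilon^2+|\lambda|^2),$$

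and this determinant has a root $\lambda(\epsilon)=-n\epsilon/\vartheta+O(\epsilon^2)$.

Since $-n/\vartheta$ is not real, it has a square root $\zeta_0$ with $\operatorname{Re}\zeta_0>0$. Thus $\lambda(\epsilon)=\zeta^2$ for some $\zeta=\sqrt\epsilon\,(\zeta_0+O(\epsilon))$, and

$$|z|^{-2}=|1-\zeta|^2=1-2\sqrt\epsilon\operatorname{Re}\zeta_0+O(\epsilon)<1$$

for small $\epsilon>0$. $\square$

**Theorem 4.7.** *Fix lags $c,d$ and a pattern that is not admissible for $d$. Then there is a test game with this pattern, in separable Hilbert spaces, with the following property. For every $\beta,\gamma_1,\dots,\gamma_N>0$, there are a starting point $w^0\ne0$ and a number $\varrho>1$ such that Algorithm 4.1 satisfies $\|w^k\|=\varrho^k\|w^0\|$ for all $k$.*

*Proof.* For a fixed finite-dimensional test game, the iteration matrix depends continuously on $(\beta,\gamma_1,\dots,\gamma_N)\in(0,\infty)^{N+1}$. The parameters for which its spectral radius exceeds one therefore form an open set. By Lemma 4.6, these open sets cover $(0,\infty)^{N+1}$, so countably many of them already do.

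Form the Hilbert direct sum of the corresponding games, adding the objectives of each player over the summands. The bounds in the definition of a test game are uniform, so the sum is a test game with the same pattern. Algorithm 4.1 acts on each summand separately. Given the parameters, start at an eigenvector with $|z|>1$ in a suitable summand. $\square$

The two theorems take a simple form if we only record who occurs in which constraint.

**Corollary 4.8.** *Fix $W$, $G^0$, the lags $c$, and sets of players $\mathcal N^1,\dots,\mathcal N^m$. Consider all problems (1) that have a variational KKT point, satisfy (S), (L) and the condition on $G^0$ in (P), and have $A_\nu^l=0$ for $\nu\notin\mathcal N^l$. Say that the method is reliable if, for each such problem and each $\beta>0$, it converges weakly to a variational KKT point from every starting point once all $\gamma_\nu$ are sufficiently large.*

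*(a) With Gauss–Seidel lags $d$, the method is reliable if and only if no two weak players are adjacent in $G^0$ and each $\mathcal N^l$ contains at most two weak players.*

*(b) With Jacobi lags $d$, the method is reliable if and only if no two weak players are adjacent in $G^0$.*

*Proof.* Let $G^l$ join any two members of $\mathcal N^l$. For Jacobi lags, (C2) is automatic. For Gauss–Seidel lags, it holds when each $\mathcal N^l$ has at most two weak players, since there are then no cycles of weak players. It fails otherwise, since along a triangle (8) is a sum of three terms $\pm1$.

Now apply Theorems 4.5 and 4.7. The games constructed above have $A_\nu^l\ne0$ only for players on a cycle of $G^l$, so they belong to the class considered. $\square$

## 5 Applications

### 5.1 Elliptic Optimal Control GNEPs

In the example of [2, Section 6.1], player $\nu$ minimizes

$$\frac12\Big\|\sum_jS_ju_j-y_\nu^d\Big\|_{L^2}^2+\frac{\alpha_\nu}2\|u_\nu\|_{L^2}^2$$

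subject to control bounds and a shared state constraint $\sum_jS_ju_j\le\psi$. Here all $S_j$ equal the solution operator of the Poisson equation. The slack variable is an additional weak player with zero objective. Since [2] allows one weak player, its theorem covers this game when all $\alpha_\nu$ are positive.

If the whole objective is taken as $\theta_\nu$, then $F$ is Lipschitz continuous and

$$\langle F(u)-F(u')\mid u-u'\rangle=\Big\|\sum_jS_j(u_j-u_j')\Big\|_{L^2}^2+\sum_\nu\alpha_\nu\|u_\nu-u_\nu'\|_{L^2}^2 .$$

The slack player interacts with nobody through the objectives. By Corollary 4.8, any one of the actual players may therefore have $\alpha_\nu=0$, for instance with only an $L^1$ control cost in $\varphi_\nu$. If a variational KKT point exists, the Gauss–Seidel method converges in every order of the players once the regularization is large enough.

### 5.2 Separable Optimization Problems

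Separable convex programs correspond to a graph $G^0$ without edges. Assume that a KKT point exists. The multi-block Gauss–Seidel ADMM with large proximal terms then converges for every $\beta>0$, provided that each constraint involves at most two blocks that are not strongly convex. In contrast to [7], which uses no proximal terms, the total number of such blocks is unrestricted.

Orthogonality gives more. Let $m=1$, and consider the subgraph of $G^1$ induced by $W$.

- Some update order is admissible if and only if this subgraph is bipartite. An odd cycle always violates (8), and in the bipartite case we may update one class before the other.
- Every update order is admissible if and only if this subgraph is a forest. A cycle numbered consecutively violates (8).

## 6 Final Remarks

Under Assumption 3.1, we have characterized the patterns for which large regularization makes the ADMM convergent. The characterization concerns all games with a given pattern. An individual game with an inadmissible pattern may of course still be solved. Also, the single counterexample of Theorem 4.7 is infinite-dimensional, whereas the finite-dimensional examples of Lemma 4.6 depend on the parameters.

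Three questions remain open here. The graph $G^0$ is undirected, and weak players with one-sided dependence would require a finer classification. The lags are constant in $k$, which is what makes the terms $h_i$ telescope, so changing update orders are not covered. Finally, we do not know whether the factor $\Lambda^2$ in (10) is needed.
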